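\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title[The threshold for strict period two dynamics]{The threshold for strict period two dynamics in the Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An instance of the Minority Game verifies the strict period two dynamics if, with probability $1$, every even occurrence of a state reverses the outcome of its previous occurrence. Acosta, Caridi, Guala and Marenco proved this for the Full Strategy Minority Game, a single instance with two strategies per agent and about $2^{2\HH-1}$ agents, where $\HH=2^m$ is the number of states. We find the number $N$ of agents at which a randomly drawn instance acquires the property. For any fixed number $s\ge2$ of strategies per agent, zero initial scores and $m\to\infty$, there is a sharp transition on the scale $N\asymp\HH^2$ under each of the random, periodic and standard updating rules. The critical size is determined by the ground state energy of a mixed $p$-spin glass. Divided by $\HH^2$, it converges for the first two rules and stays between two positive constants for the third. For the random rule and small $\alpha=\HH/N$, we also prove that a typical instance breaks the period two dynamics with expected frequency $O(\alpha\log(1/\alpha))$ over every time horizon.
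\end{abstract}

\maketitle

\section{Introduction}

In the Minority Game ($MG$) of Challet and Zhang \cite{CZ}, an odd number $N$ of agents repeatedly choose between two sides, written here as $\pm1$. The side chosen by fewer agents is the \emph{outcome} of the step. Before choosing, the agents see one of $\HH=2^m$ \emph{states}, and a \emph{strategy} predicts an outcome for each state. An \emph{instance} gives $s\ge2$ strategies to each agent. In a \emph{random instance}, all $Ns$ strategies are drawn independently and uniformly. Strategies start with zero virtual points and earn one for each correct prediction. Every agent follows one of her strategies with the most points, ties being broken uniformly and independently at each step.

The states are produced by an \emph{updating rule}, and we consider the three rules treated in \cite{FSMG}. In the standard $MG$ the state is the word formed by the last $m$ outcomes, starting from an arbitrary fixed word. In the $MG_{rand}$ of Cavagna \cite{Cav} the states are independent and uniform. In the $MG_{per}$ they run cyclically through $1,\dots,\HH$.

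When $\alpha=\HH/N$ is small, simulations show that an even occurrence of a state tends to reverse the outcome of the previous occurrence of that state. This is the \emph{Period Two Dynamics} (PTD) of Manuca et al.\ \cite{MLRS}. We call an even occurrence that repeats the previous outcome a \emph{violation}. An instance verifies the \emph{Strict Period Two Dynamics} (SPTD) if, with probability $1$, no violation ever takes place.

The PTD has been explained in several ways. Manuca et al.\ compared the size of the crowd with fluctuations of order $\sqrt N$. Jefferies, Hart and Johnson \cite{JHJ} described approximately a restoring force on the scores and related it to Eulerian trails of the De Bruijn graph, which Challet and Marsili had used in \cite{CM}. Wawrzyniak and Wi\'slicki \cite{WW} derived bounds on the scores for general $s$ from the mean behavior of the agents, in the regime $Ns\gg2^{\HH}$. The closest result to ours is due to Acosta, Caridi, Guala and Marenco \cite{FSMG}. They proved the SPTD for $s=2$ in the \emph{Full Strategy Minority Game} ($FSMG$), the instance containing each of the roughly $2^{2\HH-1}$ possible agents once. They also estimated the chance of a first violation at a given step of a random instance, and in \cite{QP} they studied a variant in which ties are settled by fixed preferences. To our knowledge, it has not been determined how many randomly drawn agents are needed to exclude violations forever.

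In this paper we show that the answer is a critical size $N_c$ of order $\HH^2$, and we identify it (Theorem \ref{main}). Fix $s\ge2$, $\delta>0$ and one of the three rules, and let $m\to\infty$. The probability that a random instance verifies the SPTD tends to $1$ if $N\ge(1+\delta)N_c$, and tends to $0$ if $\delta\HH^2\le N\le(1-\delta)N_c$. For the $MG_{rand}$ the restriction $N\ge\delta\HH^2$ is not needed. The critical size is
\[
N_c=\frac{4}{\kappa^2}\Big(\E\max_{x\in\RR}X(x)\Big)^2,
\]
where $\kappa$ is the expected maximum of $s$ independent standard normal variables, $\RR$ is the set of score vectors that the $FSMG$ can visit, and $X$ is an explicit spin glass Hamiltonian. The ratio $N_c/\HH^2$ converges for the $MG_{rand}$ and the $MG_{per}$, and stays between two positive constants for the standard $MG$. Thus the theorem of \cite{FSMG} passes from one instance of exponential size to almost all instances of quadratic size, with the best possible constant. For the $MG_{rand}$ we also show that violations are infrequent in a typical instance as soon as $\alpha$ is small, even after the PTD has been broken (Theorem \ref{freq}).

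We use the inequalities of Hoeffding, Bernstein and McDiarmid, symmetrization and Gaussian concentration as in \cite{BLM}. The passage to a Gaussian model is Lindeberg's method, applied to spin glasses in \cite{CH,Ch1}; see \cite{DMS} for an earlier reduction of a random optimization problem to a ground state energy. Convergence of the ground state energy is deduced from a Parisi formula of H.-B.~Chen \cite{Chen}.

\section{The Strict Period Two Dynamics}

\subsection{Scores and margins}

Let $a_{i1},\dots,a_{is}\in\{\pm1\}^{\HH}$ be the strategies of agent $i$. The \emph{score vector} $x\in\Z^{\HH}$ has as its coordinate $x_\mu$ the sum of the outcomes at the past occurrences of $\mu$. After $t$ steps a strategy $a$ has $(t+a\cdot x)/2$ points, so agent $i$ plays a uniform element of
\[
J_i(x)=\{j: a_{ij}\cdot x \text{ is maximal}\}.
\]
If the present state is $\mu$ and the choices add up to $A$, the new score vector is $x-\sgn(A)e_\mu$, where $e_\mu$ is the coordinate vector. Until the first violation, $x$ stays in $\Sigma=\{-1,0,1\}^{\HH}$, and its squared Euclidean norm $\|x\|^2$ counts the states that have occurred an odd number of times.

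A \emph{history} of length $t$ is a sequence $(\mu_1,o_1,\dots,\mu_t,o_t,\mu_{t+1})$ of states and outcomes. It is \emph{admissible} if the updating rule allows it and it contains no violation. Let $\RR\subset\Sigma$ be the set of final score vectors of admissible histories. This set depends on the rule but not on the instance. For the $MG_{rand}$ we have $\RR=\Sigma$.

Write $x^\mu$ for $x$ with coordinate $\mu$ set to zero, and $x^{\mu\nu}=(x^\mu)^\nu$. For $x\in\Sigma$ and $\eps=\pm1$ define the \emph{margin}
\[
D(x,\mu,\eps)=\sum_{i=1}^N d_i(x,\mu,\eps),\qquad d_i(x,\mu,\eps)=\max_{j\in J_i(x^\mu)}\eps\,a_{ij\mu}.
\]
Margins are odd integers, and $D(x,\mu,1)+D(x,\mu,-1)\ge0$.

\begin{lemma}\label{moves}
Let the score vector be $x\in\Sigma$ and the present state be $\mu$.
\begin{enumerate}
\item[(a)] If $x_\mu=0$, the outcome $\eps$ has positive probability if and only if $D(x,\mu,-\eps)>0$.
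\item[(b)] If $x_\mu=\eps$, the least possible value of $\eps A$ is $D(x,\mu,\eps)$. Hence the outcome $\eps$ has positive probability if and only if $D(x,\mu,\eps)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $F(x)=\sum_i\max_j a_{ij}\cdot x$. All the numbers $a_{ij}\cdot x$ have the same parity. A strategy outside $J_i(x)$ therefore trails by at least $2$, and cannot overtake a member of $J_i(x)$ when $x$ changes by $\pm e_\mu$. It follows that
\[
F(x+\eps e_\mu)-F(x)=\sum_i\max_{j\in J_i(x)}\eps\,a_{ij\mu},
\]
which is the largest possible value of $\eps A$. In particular $D(x,\mu,\eps)=F(x^\mu+\eps e_\mu)-F(x^\mu)$. The outcome is $\eps$ exactly when $-\eps A>0$, and the largest possible value of $-\eps A$ is $F(x-\eps e_\mu)-F(x)$. This equals $D(x,\mu,-\eps)$ in case (a) and $-D(x,\mu,\eps)$ in case (b).
\end{proof}

By (b), the margin is the lead among decided agents minus the number of undecided agents. This is the quantity computed in \cite{FSMG} for the $FSMG$. By (a), it also governs the odd occurrences, which gives a converse.

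\begin{proposition}\label{criterion}
If $D(x,\mu,\eps)>0$ for all $x\in\RR$ and all $\mu,\eps$, the instance verifies the SPTD. For the $MG_{rand}$ this condition is also necessary.
\end{proposition}

\begin{proof}
Sufficiency follows from Lemma \ref{moves}(b) by induction on time. For necessity, choose a negative margin $D(y,\mu,\eps)$ with $y_\mu=0$ and $\|y\|$ minimal. By minimality and Lemma \ref{moves}(a), presenting each state in the support of $y$ once leads from $0$ to $y$ with positive probability. Now present $\mu$ twice. The first outcome can be $\eps$, since $D(y,\mu,-\eps)\ge-D(y,\mu,\eps)>0$. The second can be $\eps$ by Lemma \ref{moves}(b).
\end{proof}

\subsection{Margins of the FSMG}

For general $s$, let the $FSMG$ contain one agent for each multiset of $s$ strategies. Its size may be even, in which case drawn votes may be settled in any way.

\begin{proposition}\label{full}
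For every $s\ge2$, every $m$ and every updating rule, all margins of the $FSMG$ are positive and the $FSMG$ verifies the SPTD.
\end{proposition}

\begin{proof}
Fix $x,\mu,\eps$. Group the agents according to the multiset obtained by erasing the prediction for $\mu$ from their strategies. Suppose that the distinct truncated strategies of a group have multiplicities $k_1,k_2,\dots$. A member of the group is specified by the numbers $l_q\in\{0,\dots,k_q\}$ of copies that predict $\eps$. She has $d_i=-1$ exactly when $l_q=0$ for all $q$ with maximal score at $x^\mu$. The proportion of such members is the product of $1/(k_q+1)$ over these $q$. It is at most $1/2$, and it equals $1/(s+1)<1/2$ in the groups with $k_1=s$. Hence $D(x,\mu,\eps)>0$. The first assertion of Lemma \ref{moves}(b) does not use the parity of $N$, so no violation can occur.
\end{proof}

In particular every admissible history has positive probability in the $FSMG$, so $\RR$ is the set of score vectors that it can visit.

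\section{From the MG to a spin glass}

From now on the instance is random, $s$ is fixed and $N$ is odd. We write $u\asymp v$ if $u/v$ stays between two positive constants. Constants may depend on $s$ and on such bounds. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(\HH^{-k})$ for every $k$. Our estimates are uniform, so polynomially many such events may be intersected.

\subsection{Distribution of the margins}

Let $p=\|x^\mu\|^2$. The variables $d_i(x,\mu,\eps)$ are independent and identically distributed. The set $J_i(x^\mu)$ is independent of the predictions for $\mu$, so their mean is
\[
g_p=1-2\,\E\,2^{-K_p},
\]
where $K_p$ is the number of maximizers among $s$ independent copies of a sum $S_p$ of $p$ random signs. Since $K_p\ge1$ and $P(K_p\ge2)>0$, we have $g_p>0$.

We will use the $L^1$ form of the Berry--Esseen theorem \cite{Gold}: $S_p$ can be coupled with a centered normal variable $\tilde S_p$ of variance $p$ so that
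\begin{equation}\label{BE}
\E|S_p-\tilde S_p|\le C.
\end{equation}

\begin{lemma}\label{mean}
For $p\ge1$ we have $g_p=\kappa/(2\sqrt p)+O(1/p)$. Consequently $g_p\asymp(p+1)^{-1/2}$ for $p\ge0$.
\end{lemma}

\begin{proof}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Uniformly in $k\equiv p \pmod 2$, the local limit theorem and the Berry--Esseen theorem give
\[
P(S_p=k)=\frac{2}{\sqrt p}\,\varphi\Big(\frac k{\sqrt p}\Big)+O\Big(\frac1p\Big),\qquad
P(S_p<k)=\Phi\Big(\frac k{\sqrt p}\Big)+O\Big(\frac1{\sqrt p}\Big).
\]
Hence $P(K_p\ge3)=O(1/p)$ and $g_p=\frac12P(K_p=2)+O(1/p)$. Applying (\ref{BE}) to the Lipschitz function $\varphi\Phi^{s-2}$, we get
\[
P(K_p=2)=\binom s2\sum_kP(S_p=k)^2P(S_p<k)^{s-2}
=\frac{s(s-1)}{\sqrt p}\int\varphi^2\Phi^{s-2}+O\Big(\frac1p\Big).
\]
Integration by parts gives $s(s-1)\int\varphi^2\Phi^{s-2}=s\int u\varphi(u)\Phi(u)^{s-1}du=\kappa$.
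\end{proof}

For $n\le N$, we measure the fluctuation due to the first $n$ agents by
\[
Z_n(x,\mu,\eps)=\sqrt p\,\sum_{i=1}^n\big(d_i(x,\mu,\eps)-g_p\big),\qquad p=\|x^\mu\|^2 .
\]
Hoeffding's inequality and a union bound show that, for any given $n$, w.o.p.
\begin{equation}\label{hoeff}
\Big|\sum_{i=1}^n\big(d_i(x,\mu,\eps)-g_p\big)\Big|\le3\sqrt{n\HH}\qquad\text{for all }x\in\Sigma,\ \mu,\ \eps .
\end{equation}
By Lemma \ref{mean}, there is thus a constant $\Lambda$ such that all margins are positive w.o.p.\ when $N\ge\Lambda\HH^2$. When $N\asymp\HH^2$, the same two facts give, w.o.p.,
\begin{equation}\label{decomp}
\begin{aligned}
D(x,\mu,\eps)&>0&&\text{if }p\le\sqrt{\HH},\\
\sqrt p\,D(x,\mu,\eps)&=\kappa N/2+Z_N(x,\mu,\eps)+O(\HH^{7/4})&&\text{if }p>\sqrt{\HH}.
\end{aligned}
\end{equation}
To locate the threshold we need the minimum of $Z_N$ to leading order.

\subsection{The Gaussian model}

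In this subsection $\HH$ may be any positive integer. Let $(U_j,U_j')$, $1\le j\le s$, be independent pairs of jointly normal standard variables with correlation $\rho$. Let $\xi(\rho)$ be the probability that $U$ and $U'$ attain their maxima at the same index. For $s=2$ we have $\xi(\rho)=\frac12+\frac1\pi\arcsin\rho$ and $\kappa^2=1/\pi$.

Expanding the indicators $f_j$ of the events $\{U_j=\max_l U_l\}$ in Hermite polynomials gives
\[
\xi(\rho)=\sum_{q\ge0}b_q\rho^q,\qquad b_q\ge0,\qquad\sum_qb_q=1,\qquad b_0=\frac1s,\qquad b_1=\frac{\kappa^2}{s-1}.
\]
Here $b_1=\sum_{j,l}(\E\, U_lf_j)^2$, with $\E\, U_jf_j=\kappa/s$ and $\E\, U_lf_j=-\kappa/(s(s-1))$ for $l\neq j$. Let $G_q$ be independent standard Gaussian tensors of order $q$. Put $X(0)=0$ and
\[
X(x)=\sum_{q\ge0}\sqrt{b_q}\,\|x\|^{1-q}\langle G_q,x^{\otimes q}\rangle\qquad(x\in\Sigma\setminus\{0\}),
\]
so that
\[
\E\, X(x)X(y)=\|x\|\|y\|\,\xi\Big(\frac{x\cdot y}{\|x\|\|y\|}\Big).
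\]
On each shell $\Sigma_p=\{x\in\Sigma:\|x\|^2=p\}$ this is a mixed spin glass Hamiltonian. For nonempty $Y\subset\Sigma$ define
\[
M(Y)=\E\max_{x\in Y}X(x).
\]

We need three facts about such maxima. First, $X(x)$ has variance at most $\HH$, so Gaussian concentration gives
\begin{equation}\label{union}
M(Y_1\cup\dots\cup Y_k)\le\max_lM(Y_l)+\sqrt{2\HH\log k}.
\end{equation}
In particular $0\le M(Y)\le C\HH$. Second, if $U$ and $U'$ have different maximizers, then they order some pair of indices differently. Hence $1-\xi(\rho)\le\binom s2\frac1\pi\arccos\rho\le C\sqrt{1-\rho}$. Since $\|x\|\|y\|-x\cdot y\le\frac12\|x-y\|^2$, taking $\rho=x\cdot y/(\|x\|\|y\|)$ yields
\begin{equation}\label{incr}
\E(X(x)-X(y))^2=(\|x\|-\|y\|)^2+2\|x\|\|y\|(1-\xi(\rho))\le C\sqrt{\HH}\,\|x-y\|.
\end{equation}
Bounding the maximum of at most $3^{\HH}$ such increments, we obtain
\begin{equation}\label{near}
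M(Y)\le M(Y')+C\HH^{3/4}r^{1/2}
\end{equation}
whenever every point of $Y$ is within distance $r$ of $Y'$. Third, we use the \emph{Gaussian comparison bound} \cite{Ch2}: if the covariances of two centered Gaussian vectors of dimension $k$ differ entrywise by at most $\Delta$, their expected maxima differ by at most $2\sqrt{\Delta\log k}$.

\begin{proposition}\label{limit}
The limit $\gamma(r)=\lim_{\HH\to\infty}M(\Sigma_{\lceil r\HH\rceil})/\HH$ exists uniformly in $r\in[0,1]$, and $M(\Sigma)/\HH\to\max_r\gamma(r)$. The constants
\[
c_{per}=\frac{4\gamma(1)^2}{\kappa^2},\qquad c_{rand}=\frac{4\max_r\gamma(r)^2}{\kappa^2}
\]
satisfy
\begin{equation}\label{bounds}
\frac8{\pi(s-1)}\le c_{per}\le c_{rand}\le\frac{8(1-1/s)\log3}{\kappa^2}.
\end{equation}
\end{proposition}

\begin{proof}
We use the following case of \cite[Corollary 1.3]{Chen}. Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$, let $\tilde X$ be a centered Gaussian process on $\Sigma$ with covariance $\HH\zeta(x\cdot y/\HH)$, and let $\psi$ be Lipschitz. Then
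\[
\frac1{\HH}\,\E\log\sum_{x\in\Sigma}\exp\big(\tilde X(x)+\HH\psi(\|x\|^2/\HH)\big)
\]
converges as $\HH\to\infty$. (The limit is given there by a variational formula of Parisi type.)

Fix $r>0$ and an integer $Q$, take $\zeta(u)=r\sum_{q=1}^Qb_q(u/r)^q$, and put $h(p)=\HH^{-1}\E\max_{\Sigma_p}\tilde X$. Since $\E(\tilde X(x)-\tilde X(y))^2\le C_\zeta\|x-y\|^2$, the argument for (\ref{near}) gives $|h(p)-h(p')|\le C_\zeta(|p-p'|/\HH)^{1/2}$. Apply the cited result to $\beta\tilde X$ and $\psi(u)=-\beta K|u-r|$. After division by $\beta$, replacing the logarithm of the sum by the largest exponent costs at most $\log3/\beta$. Letting $\beta\to\infty$ and using Gaussian concentration on each shell, we see that
\[
\max_p\big(h(p)-K|p/\HH-r|\big)
\]
converges. This maximum is within $C_\zeta/K+o(1)$ of $h(\lceil r\HH\rceil)$. As $K$ is arbitrary, $h(\lceil r\HH\rceil)$ converges.

On a shell, the term $q=0$ of $X$ does not depend on $x$ and does not affect $M$. After removing it, the covariances of $X$ and $\tilde X$ on $\Sigma_{\lceil r\HH\rceil}$ differ by at most $\HH\sum_{q>Q}b_q+o(\HH)$. The Gaussian comparison bound, with $Q\to\infty$, shows that $\gamma(r)$ exists. Also $\gamma(0)=0$. Uniformity and continuity in $r$ follow from (\ref{near}), and the limit of $M(\Sigma)/\HH$ from (\ref{union}).

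Evaluating $X$ at the vector of signs of $G_1$ gives $\gamma(1)\ge\sqrt{2b_1/\pi}$. Without the term $q=0$ the variance is at most $(1-1/s)\HH$, so $\gamma(r)^2\le2(1-1/s)\log3$. This proves (\ref{bounds}).
\end{proof}

\subsection{The smallest margin}

The next proposition compares $Z_n$ with $\sqrt n\,X$. Its second part will show that a vector which is extreme for one state is far from extreme for every other state.

\begin{proposition}\label{compare}
Let $n\le N$ with $n\asymp\HH^2$, and let $Y\subset\Sigma$ be a nonempty deterministic set. W.o.p., for all states $\mu\ne\nu$, all signs $\eps,\eps'$ and all $w,w'\in\Sigma$,
\begin{align}
\min_{x\in Y}Z_n(x,\mu,\eps)&=-\sqrt n\,M(Y)+O(\HH^{15/8}),\label{one}\\
\min_{x\in Y}\big[Z_n(x^{\mu\nu},\mu,\eps)+Z_n(x^{\mu\nu},\nu,\eps')\big]&=-\sqrt{2n}\,M(Y)+O(\HH^{15/8}),\label{two}\\
Z_n(w,\mu,1)+Z_n(w,\mu,-1)&=O(\HH^{7/4}),\label{anti}\\
|Z_n(w,\mu,\eps)-Z_n(w',\mu,\eps)|&\le C\big(\HH^{7/4}\|w-w'\|^{1/2}+\HH^{15/8}\big).\label{cont}
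\end{align}
If $M(Y)\asymp\HH$, then w.o.p.\ every minimizer in (\ref{one}) has $\|x^\mu\|^2>\sqrt{\HH}$.
\end{proposition}

\begin{proof}
By Bernstein's inequality, a sum of $n$ independent centered variables, each with variance at most $v$ and absolute value at most $B$, is
\begin{equation}\label{bern}
O\big(\sqrt{nv\HH}+B\HH\big)
\end{equation}
except with probability $2e^{-4\HH}$. This permits union bounds over pairs in $\Sigma$.

\emph{Step 1: one agent.} Let $y,y'\in\Sigma$ be nonzero and put $\rho=y\cdot y'/(\|y\|\|y'\|)$. For a random strategy $a$ we can write $a\cdot y=B_1+B_2+B_3$ and $a\cdot y'=B_1-B_2+B_4$ with four independent sums of random signs. Couple each sum to a normal variable by (\ref{BE}), independently for the $s$ strategies of agent $i$. Then $J_i(y)$ consists of the Gaussian maximizer alone, unless some score has coupling error above $\|y\|^{1/2}$ or two Gaussian scores are within $2\|y\|^{1/2}$. Both events have probability $O(\|y\|^{-1/2})$, and the same holds for $y'$. With $j_i(y)=\min J_i(y)$, it follows that
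\begin{equation}\label{agent}
\begin{aligned}
\|y\|\|y'\|\,\big|P(j_i(y)=j_i(y'))-\xi(\rho)\big|&\le C\HH^{3/4},\\
\|y\|\|y'\|\,\big|P(J_i(y)=J_i(y'))-\xi(\rho)\big|&\le C\HH^{3/4}.
\end{aligned}
\end{equation}

Take $y=w^\mu$ and $y'=(w')^\mu$. Each summand of the difference in (\ref{cont}) is $O(\sqrt{\HH})$. By (\ref{agent}) and (\ref{incr}), its variance is at most
\[
(\|y\|-\|y'\|)^2+4\|y\|\|y'\|\,P(J_i(y)\ne J_i(y'))\le C\big(\sqrt{\HH}\,\|w-w'\|+\HH^{3/4}\big).
\]
This bound also holds if $y$ or $y'$ vanishes. Now (\ref{bern}) gives (\ref{cont}).

\emph{Step 2: ties.} For $y_\mu=0$ and $p=\|y\|^2$, write $d_i(y,\mu,\eps)=\eps\,a_{i,j_i(y),\mu}+T_i$. Then $T_i\in\{0,2\}$ and $\E T_i=g_p$, so $\sqrt p\,T_i$ has variance at most $2pg_p\le C\sqrt{\HH}$. By (\ref{bern}), w.o.p., for all such $y,\mu,\eps$,
\begin{equation}\label{noties}
Z_n(y,\mu,\eps)=\eps\|y\|\sum_{i=1}^na_{i,j_i(y),\mu}+O(\HH^{7/4}).
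\end{equation}
This proves (\ref{anti}).

\emph{Step 3: the minimum.} Fix $k\in\{1,2\}$, distinct states $\mu_1,\dots,\mu_k$ and signs $\eps_1,\dots,\eps_k$. Let $Y'$ be obtained from $Y$ by setting these coordinates to zero. By (\ref{near}), $M(Y')=M(Y)+O(\HH^{3/4})$. For $y\in Y'$ put
\[
V(y)=-\frac{\|y\|}{\sqrt{kn}}\sum_{l=1}^k\sum_{i=1}^n\eps_l\,a_{i,j_i(y),\mu_l}.
\]
By (\ref{noties}), both (\ref{one}) and (\ref{two}) follow if $\max_{Y'}V=M(Y')+O(\HH^{7/8})$ w.o.p.

Condition on the predictions for all states other than $\mu_1,\dots,\mu_k$. This fixes every $j_i(y)$. Then $V(y)$ is a linear form in $kns$ independent signs, with coefficients bounded by $\sqrt{\HH/n}$. The conditional covariance of $V(y)$ and $V(y')$ is
\[
\|y\|\|y'\|\,\frac1n\,\sharp\{i\le n:j_i(y)=j_i(y')\}.
\]
By (\ref{bern}) and (\ref{agent}), w.o.p.\ it differs from $\E\, X(y)X(y')$ by $O(\HH^{3/4})$ for all $y,y'$. Assume that this is so.

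The function $\beta^{-1}\log\sum_{y\in Y'}e^{\beta V(y)}$ is within $\HH\log3/\beta$ of $\max V$. Its third derivative with respect to any one sign is $\beta^2$ times a third central moment of the corresponding coefficient, and so is at most $8\beta^2(\HH/n)^{3/2}$ in absolute value. Replace the signs by standard normal variables one at a time. Since the first two moments agree, Taylor's formula shows that the expectation of this function changes in total by $O(\beta^2n(\HH/n)^{3/2})=O(\beta^2\sqrt{\HH})$. Take $\beta=\HH^{1/8}$ and apply the Gaussian comparison bound with $\Delta=C\HH^{3/4}$. We find that the conditional mean of $\max V$ is $M(Y')+O(\HH^{7/8})$. Changing one sign changes $\max V$ by at most $2\sqrt{\HH/n}$. By McDiarmid's inequality, a deviation of $\HH^{7/8}$ from this mean has probability at most $2\exp(-c\HH^{3/4})$.

Finally, (\ref{hoeff}) gives $Z_n(x,\mu,\eps)=O(\HH^{7/4})$ when $\|x^\mu\|^2\le\sqrt{\HH}$, which proves the last assertion.
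\end{proof}

\section{Range of validity of the SPTD}

\subsection{The critical number of agents}

We can now state the main result.

\begin{theorem}\label{main}
Fix $s\ge2$, $\delta\in(0,1)$ and one of the three updating rules. Let $m\to\infty$, let $N=N(m)$ be odd, and put
\[
N_c=\big(2M(\RR)/\kappa\big)^2 .
\]
\begin{enumerate}
\item[(a)] If $N\ge(1+\delta)N_c$, the probability that a random instance verifies the SPTD tends to $1$.
\item[(b)] If $\delta\HH^2\le N\le(1-\delta)N_c$, this probability tends to $0$. For the $MG_{rand}$ the condition $N\ge\delta\HH^2$ can be dropped.
\item[(c)] The ratio $N_c/\HH^2$ tends to $c_{rand}$ for the $MG_{rand}$ and to $c_{per}$ for the $MG_{per}$. For the standard $MG$ it lies between $c_{per}/2-o(1)$ and $c_{rand}+o(1)$.
\end{enumerate}
\end{theorem}

For $s=2$, (\ref{bounds}) reads $8/\pi\le c_{per}\le c_{rand}\le4\pi\log3<14$. By Proposition \ref{criterion}, an instance that verifies the SPTD under the random rule does so under every rule. Thus, for $s=2$ and $m\to\infty$, almost every instance with at least $14\HH^2$ agents has the property proved for the $FSMG$ in \cite{FSMG}.

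\begin{proof}[Proof of Theorem \ref{main}(c)]
For the $MG_{rand}$ this is Proposition \ref{limit}. For the $MG_{per}$, the set $\RR$ consists of the vectors whose support is an initial or a final segment of $\{1,\dots,\HH\}$. The vectors with a given support of size $p$ have $M=\gamma(1)p+o(\HH)$, uniformly in $p$. So (\ref{union}) gives $M(\RR)=\gamma(1)\HH+o(\HH)$.

For the standard $MG$, the upper bound follows from $\RR\subset\Sigma$. Histories are walks on the De Bruijn graph, whose vertices are the $\HH$ words of length $m$. This graph has $2^{\HH/2-m}$ Hamiltonian cycles \cite{dB}. Going once around such a cycle is admissible, and the resulting score vector determines the cycle. Let $Y_0\subset\RR$ be the set of these vectors.

Two words that differ only in their oldest letter have the same two successors, so a Hamiltonian cycle gives them opposite outcomes. Hence $Y_0$ is a subset of density $1/\HH$ in the set $Y_1$ of the $2^{\HH/2}$ vectors in $\{\pm1\}^{\HH}$ with opposite entries on each such pair. On $Y_1$, the process $X$ has the law of $\sqrt2$ times the process on $\{\pm1\}^{\HH/2}$, so $M(Y_1)=\gamma(1)\HH/\sqrt2+o(\HH)$. Sign changes of pairs act transitively on $Y_1$ and preserve the law of $X$. The expected number of points missed by $\HH^2$ independent random translates of $Y_0$ is at most $2^{\HH/2}e^{-\HH}<1$. So some $\HH^2$ translates cover $Y_1$, and (\ref{union}) gives $M(\RR)\ge M(Y_0)\ge M(Y_1)-o(\HH)$.
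\end{proof}

In particular $M(\RR)\asymp\HH$ for all three rules.

\begin{proof}[Proof of Theorem \ref{main}(a)]
The case $N\ge\Lambda\HH^2$ was settled after (\ref{hoeff}), so assume $N\asymp\HH^2$. Apply (\ref{decomp}), and (\ref{one}) with $n=N$ and $Y=\RR$. W.o.p., every margin with $p\le\sqrt{\HH}$ is positive, and every other margin at a point of $\RR$ satisfies
\[
\sqrt p\,D\ge\frac\kappa2\sqrt N\big(\sqrt N-\sqrt{N_c}\big)-O(\HH^{15/8})>0.
\]
Proposition \ref{criterion} completes the proof.
\end{proof}

\subsection{Reaching a negative margin}

Below $N_c$ there are negative margins. For the periodic and standard rules this does not yet give a violation: by Lemma \ref{moves}(a), negative margins also forbid moves, and they might block every history that leads to one of them. We avoid this by choosing the target from the strategies of only a part of the population. The size of this part is tuned so that the margin becomes negative only near the end of the history.

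\begin{lemma}\label{reach}
Let $\mu$ be a state, $\eps$ a sign, and $Y,W\subset\Sigma$ nonempty deterministic sets. Suppose that each $x\in Y$ has $x_\mu=\eps$ and is the final score vector of an admissible history such that:
\begin{enumerate}
\item[(i)] its length is at most $\HH^2$ and its final state is $\mu$;
\item[(ii)] every odd occurrence of $\mu$ in it has outcome $\eps$;
\item[(iii)] every score vector along it lies in $W$ or within distance $o(\sqrt{\HH})$ of $x$, uniformly in $x$.
\end{enumerate}
Suppose also that, for a fixed $\delta>0$,
\[
M(Y)\ge M(W)+\HH^{9/10},\qquad\delta\HH^2\le N\le(1-\delta)\big(2M(Y)/\kappa\big)^2.
\]
Then w.o.p.\ the instance does not verify the SPTD.
\end{lemma}

\begin{proof}
The hypotheses give $M(Y)\asymp\HH$ and $N\asymp\HH^2$. Put
\[
L=M(Y)-\tfrac12\HH^{9/10},\qquad n=\big\lfloor(\kappa N/(2L))^2\big\rfloor.
\]
Then $n\asymp\HH^2$, $n\le N$ for large $\HH$, and $\kappa N/2=\sqrt n\,L+O(1)$. We work on the event where (\ref{decomp}) holds and Proposition \ref{compare} holds for both $Y$ and $W$.

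Fix in advance one history for each $x\in Y$. Let $x_*$ be the first minimizer of $Z_n(x,\mu,\eps)$ in a fixed ordering of $Y$. The history of $x_*$ is independent of the last $N-n$ agents. By Hoeffding's inequality and (i), w.o.p.\ we have $|Z_N-Z_n|\le\HH^{7/4}$ at all its score vectors $w$, for all states $\nu$ and signs $\eps'$. Whenever $\|w^\nu\|^2>\sqrt{\HH}$, (\ref{decomp}) therefore becomes
\begin{equation}\label{path}
\|w^\nu\|\,D(w,\nu,\eps')=\sqrt n\,L+Z_n(w,\nu,\eps')+O(\HH^{7/4}).
\end{equation}
This applies to $(x_*,\mu,\eps)$ by the last assertion of Proposition \ref{compare}. There, by (\ref{one}), the right side is $-\frac12\sqrt n\,\HH^{9/10}+O(\HH^{15/8})<0$. So a violation can occur at the end of the history.

It remains to follow the history. At an even occurrence, the game either follows it or commits a violation. Consider an odd occurrence, with score vector $w$, state $\nu$ and required outcome $-\eps'$. By Lemma \ref{moves}(a) we need $D(w,\nu,\eps')>0$. By (\ref{decomp}) we may assume $\|w^\nu\|^2>\sqrt{\HH}$. There are three cases.

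If $w\in W$, then (\ref{one}) for $W$ shows that the right side of (\ref{path}) is at least $\frac12\sqrt n\,\HH^{9/10}-O(\HH^{15/8})>0$.

If $\|w-x_*\|=o(\sqrt{\HH})$ and $\nu\neq\mu$, then (\ref{two}) and (\ref{cont}) give
\[
Z_n(x_*,\mu,\eps)+Z_n(w,\nu,\eps')\ge-\sqrt{2n}\,M(Y)-o(\HH^2).
\]
The first term is $-\sqrt n\,M(Y)+o(\HH^2)$. So the right side of (\ref{path}) is at least $(2-\sqrt2)\sqrt n\,M(Y)-o(\HH^2)>0$.

If $\|w-x_*\|=o(\sqrt{\HH})$ and $\nu=\mu$, then $\eps'=-\eps$ by (ii). Now (\ref{anti}) and (\ref{cont}) give $Z_n(w,\mu,-\eps)=\sqrt n\,M(Y)+o(\HH^2)$, and the right side of (\ref{path}) is again positive.

Thus a violation has positive probability.
\end{proof}

\subsection{Failure of the SPTD for different updating rules}

We prove Theorem \ref{main}(b) for the two exogenous rules first.

\begin{proof}[Proof for the $MG_{rand}$]
Let $\delta\HH^2\le N\le(1-\delta)N_c$. Apply Proposition \ref{compare} with $n=N$ and $Y=\Sigma$. By (\ref{decomp}), a minimizer in (\ref{one}) satisfies
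\[
\sqrt p\,D=\frac\kappa2\sqrt N\big(\sqrt N-\sqrt{N_c}\big)+O(\HH^{15/8})<0,
\]
and Proposition \ref{criterion} applies.

By passing to subsequences, it remains to treat two cases. If $N\to\infty$ and $N=o(\HH^2)$, let $\HH'$ be the least power of two with $N\le\frac12c_{rand}(\HH')^2$. Restricting the strategies to the first $\HH'$ states gives a random instance covered by the case just proved, and its margins are margins of the original instance. If $N$ is bounded, then with probability tending to $1$ there is a state $\mu$ for which all $Ns$ strategies predict $-1$, and then $D(0,\mu,1)<0$.
\end{proof}

\begin{proof}[Proof for the $MG_{per}$]
Take $\mu=1$, $\eps=1$ and $Y=\{x\in\{\pm1\}^{\HH}:x_1=1\}$, with the histories of length $\HH$ that produce these vectors. Conditions (i) and (ii) hold, and $M(Y)=\gamma(1)\HH+o(\HH)=M(\RR)+o(\HH)$ by (\ref{near}). Let $W$ be the set of score vectors of histories of length at most $\HH-\tau$. As in the proof of (c), $M(W)=\gamma(1)(\HH-\tau)+o(\HH)$ uniformly in $\tau$. If $\tau/\HH\to0$ slowly enough, then (iii) holds and $M(Y)\ge M(W)+\HH^{9/10}$. Lemma \ref{reach} applies with $\delta/2$ in place of $\delta$.
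\end{proof}

For the standard $MG$ we need three properties of admissible histories. The first two come from the last exit argument of van Aardenne-Ehrenfest and de Bruijn \cite{AEB}.

\begin{lemma}\label{walks}
Under the standard rule:
\begin{enumerate}
\item[(a)] every $x\in\RR$ is the final score vector of an admissible history of length at most $(2m+2)\HH$;
\item[(b)] if an admissible history has final state $\mu$ and final score vector $x$ with $x_\mu=\eps$, there is one with the same length, final state and final score vector in which all odd occurrences of $\mu$ have outcome $\eps$;
\item[(c)] every admissible history can be extended admissibly by at most $m$ steps so that its final state has nonzero score.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a walk from the initial state $\mu_1$ to $\mu$, let $\ell_\nu$ be the ordered list of the edges by which it leaves $\nu$. These lists have two properties.
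\begin{enumerate}
\item[(L1)] The number of entries pointing to $\nu$, plus $\mathbf 1_{\nu=\mu_1}$, equals $|\ell_\nu|+\mathbf 1_{\nu=\mu}$.
\item[(L2)] From any $\nu\ne\mu$ with a nonempty list, following last entries leads to $\mu$.
\end{enumerate}
Conversely, any lists with these properties come from a walk. Indeed, start at $\mu_1$ and read the lists in order until the current vertex has no unread entry. By (L1) this vertex is $\mu$, and at that moment a list is exhausted exactly when all entries pointing to its vertex have been used. If some $\ell_\nu$ is not exhausted, its last entry is unused, so the list at the head of that edge is not exhausted either. By (L2) this propagates to $\mu$, a contradiction.

A walk is admissible exactly when entries $2k-1$ and $2k$ of each list are different edges, for every $k$. In (b), the list $\ell_\mu$ consists of such pairs followed by one edge with outcome $\eps$. Reorder each pair so that this edge comes first. Properties (L1) and (L2) are unaffected, which proves (b).

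For (a), take a shortest admissible walk producing $x$, and let $t$ be its length. If every list had at least three entries, we could delete the first two from each. This removes every edge of the graph once, and preserves (L1), (L2), admissibility and $x$. So some list has at most two entries. On the other hand, if $\nu'$ and $\nu''$ are the predecessors of $\nu$, admissibility and (L1) give
\[
|\ell_\nu|\ge\tfrac12\big(|\ell_{\nu'}|+|\ell_{\nu''}|\big)-2.
\]
There is exactly one walk of length $m$ from any vertex to $\nu$. Iterating $m$ times therefore gives $|\ell_\nu|\ge t/\HH-2m$ for every $\nu$, and (a) follows.

For (c), follow the closed walk of length $m$ based at the final state, and stop as soon as the present state has nonzero score. Every step taken is an odd occurrence, so the extension is admissible. It stops at the latest on returning to its starting point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b) for the standard $MG$]
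Put $\tau=\lceil\HH/m\rceil$. Let $\RR_k$ be the set of final score vectors of admissible histories of length at most $k\tau$. By Lemma \ref{walks}(a), $\RR_K=\RR$ for some $K=O(m^2)$. The numbers $M(\RR_k)$ are nondecreasing and go from $0$ to $M(\RR)$. After the last index at which they are below $(1-\delta/4)M(\RR)$, their increments add up to at least $\delta M(\RR)/4$. Hence there is a $k\le K$ with
\[
M(\RR_k)\ge(1-\delta/4)M(\RR),\qquad M(\RR_k)-M(\RR_{k-1})\ge c\HH/m^2.
\]

For each vector of $\RR_k$ choose an admissible history of length at most $k\tau$ producing it. Extend it by Lemma \ref{walks}(c), and then rearrange it by Lemma \ref{walks}(b). Sort the resulting histories into $2\HH$ classes according to the final state $\mu$ and its score $\eps$. By (\ref{near}) and (\ref{union}), the set $Y$ of final score vectors of some class satisfies
\[
M(Y)\ge M(\RR_k)-C\HH^{3/4}m^{1/4}.
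\]
Take $W=\RR_{k-1}$. Conditions (i) and (ii) of Lemma \ref{reach} hold for large $m$. A score vector along one of these histories lies in $W$ or occurs within $\tau+m=o(\HH)$ steps of the end, so (iii) holds too. For large $m$ we also have $M(Y)\ge M(W)+\HH^{9/10}$ and $N\le(1-\delta/2)(2M(Y)/\kappa)^2$. Lemma \ref{reach} completes the proof.
\end{proof}

\section{The PTD below the threshold}

The PTD is observed in simulations when $N$ is a large multiple of $\HH$, which for large $m$ is far below $N_c$. There violations are possible and the score vector may leave $\Sigma$. For the random rule we show that they nevertheless stay infrequent. The proof gives a rigorous form to the restoring force described in \cite{JHJ}.

\begin{theorem}\label{freq}
For each $s\ge2$ there are $\alpha_0,C>0$ with the following property. If $\alpha=\HH/N\le\alpha_0$, then with probability at least $1-e^{-\HH}$ a random instance of the $MG_{rand}$ is such that, for every $T\ge1$, the expected number of violations in its first $T$ steps is at most $C\alpha\log(1/\alpha)\,T$.
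\end{theorem}

For $x\in\Z^{\HH}$, let $v_i(x)$ be the average of the vectors $a_{ij}$ over $j\in J_i(x)$. Let $\bar v(x)$ be its expectation over the instance.

\begin{lemma}\label{force}
If $x\in\Z^{\HH}$ and $x_\mu\ne0$, then $\sgn(x_\mu)\,\bar v_\mu(x)\ge c\,|x_\mu|/\|x\|$, where $c>0$ depends only on $s$.
\end{lemma}

\begin{proof}
By symmetry assume $x_\mu=k>0$, and put $R_j=a_{1j}\cdot x^\mu$. Every $j\in J_1(x)$ satisfies
\[
k\,a_{1j\mu}\ge\max_l(R_l+k\,a_{1l\mu})-\max_lR_l.
\]
Let $\Delta$ be the gap between the two largest $R_l$. Keeping only these two indices in the first maximum, we see that the mean of the right side given the $R_l$ is at least $\frac14\max(2k-\Delta,0)$. Hence $\bar v_\mu(x)\ge\frac14P(\Delta\le k)$.

By symmetry and Chebyshev's inequality, $P(0\le R_1\le2\|x\|)\ge3/8$. Split this range into at most $3\|x\|/k$ intervals of length at most $k$. By the Cauchy--Schwarz inequality, $R_1$ and $R_2$ fall in a common interval with probability at least $(3/8)^2k/(3\|x\|)$. Independently, all other $R_j$ are nonpositive with probability at least $2^{2-s}$. On these events $\Delta\le k$.
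\end{proof}

\begin{lemma}\label{uniform}
If $\alpha$ is small enough, then with probability at least $1-e^{-\HH}$,
\[
\Big\|\sum_{i=1}^Nv_i(x)-N\bar v(x)\Big\|^2\le CN^2\alpha\log(1/\alpha)\qquad\text{for all }x\in\Z^{\HH}.
\]
\end{lemma}

\begin{proof}
For a given instance, the family $(v_i(x))_i$ is determined by the signs of $N\binom s2$ linear forms in $x$. An arrangement of $k\ge\HH$ hyperplanes in dimension $\HH$ has at most $(2ek/\HH)^{\HH}$ faces. So the family takes at most $(C/\alpha)^{\HH}$ values.

Fix a unit vector $u$ and put $B_i=\max_j|a_{ij}\cdot u|$. Then $\E e^{B_i^2/4}\le s\sqrt2$. With independent random signs $\sigma_i$, symmetrization gives, for $0<\theta\le1/4$,
\begin{align*}
\E\exp\Big(\theta\sup_x\sum_i(v_i(x)-\bar v(x))\cdot u\Big)
&\le\E\sup_x\exp\Big(2\theta\sum_i\sigma_i\,v_i(x)\cdot u\Big)\\
&\le(C/\alpha)^{\HH}\,\E\exp\Big(2\theta^2\sum_iB_i^2\Big)\le(C/\alpha)^{\HH}e^{C\theta^2N}.
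\end{align*}
Take $\theta^2=\alpha\log(1/\alpha)$. By Markov's inequality, the supremum exceeds $C'\theta N$ with probability at most $e^{-3\HH}$ if $C'$ is large. A union bound over a $\frac12$-net of the unit sphere with at most $5^{\HH}$ points finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{freq}]
Fix an instance as in Lemma \ref{uniform}. For $x_\mu\ne0$, let $q_\mu(x)$ be the probability that $|x_\mu|$ increases when $\mu$ is presented, and put $q_\mu(x)=0$ if $x_\mu=0$. The total $A$ has mean $\sum_iv_{i\mu}(x)$ and variance at most $N$. If $|x_\mu|$ increases from a nonzero value, then $|A-N\bar v_\mu(x)|\ge cN|x_\mu|/\|x\|$ by Lemma \ref{force}. Markov's inequality gives
\[
c^2N^2\,q_\mu(x)\,x_\mu^2\le\|x\|^2\Big(N+\Big(\sum_iv_{i\mu}(x)-N\bar v_\mu(x)\Big)^2\Big).
\]
Let $Q(x)$ be the sum of $x_\mu^2$ over the coordinates with $|x_\mu|\ge2$. Summing over $\mu$, we obtain
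\begin{equation}\label{wrong}
\sum_\mu q_\mu(x)\,x_\mu^2\le\eta\|x\|^2\le\eta(\HH+Q(x)),\qquad\eta=C\alpha\log(1/\alpha).
\end{equation}
Choose $\alpha_0$ so small that $\eta\le1/10$.

Define $f(0)=f(1)=0$ and $f(k)=f(k-1)+k^2$ for $k\ge2$, and put $\Psi(x)=\sum_\mu f(|x_\mu|)$. If $\mu$ is presented and $|x_\mu|=k$, the expected change of $\Psi$ is at most $-k^2\mathbf 1_{k\ge2}+5k^2q_\mu(x)$. The state is uniform, so by (\ref{wrong}) the expected change in one step is at most $5\eta-Q(x)/(2\HH)$. Since $\Psi$ is nonnegative and starts at zero, the score vectors $x(t)$ before the steps $t=1,\dots,T$ satisfy
\[
\sum_{t=1}^T\E\,Q(x(t))\le10\eta\HH T.
\]
Thus the expected number of steps that move a coordinate of modulus at least $2$ is at most $10\eta T$. By (\ref{wrong}), the expected number of steps that move a nonzero coordinate away from zero is at most $\eta(1+10\eta)T\le2\eta T$.

At a violation, $x_\mu$ is odd and moves in the same direction as in its previous move. Either it moves away from zero, or that previous move started from $|x_\mu|\ge2$. So the expected number of violations is at most $12\eta T$.
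\end{proof}

\section{Conclusions}

The SPTD does not require the exact symmetry of the $FSMG$. For each fixed $s\ge2$ and each of the three updating rules, random instances acquire it at a sharp threshold on the scale $\HH^2$. The $FSMG$ still determines where this happens, because the threshold is given by a ground state energy over the set of score vectors that it can visit. Under the random rule, a large multiple of $\HH$ agents already suffices for the PTD to hold at most steps.

Some questions remain. For the standard rule we have not shown that $N_c/\HH^2$ converges. For the periodic and standard rules, our proof that the SPTD fails does not cover $N=o(\HH^2)$. Finally, just below $N_c$ a violation may need a very unlikely sequence of tie breaks, and we have not estimated how long one must wait for it.

\end{document}
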